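# Removing the Convex Hull Constraint Can Make Bayesian Empirical Likelihood Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized exponentially tilted empirical likelihood (RETEL) and adjusted empirical likelihood use pseudo-data, with a strength $\tau_n$, to remain positive when the convex hull constraint fails. We determine how much of this regularization a posterior on an unbounded parameter space can tolerate in a standard model. We study RETEL with its normal auxiliary distribution matched to the sample mean and a multiple of the sample covariance, and we let $\tau_n$ range from a negative power of $n$ to order $\log n$. Consider a correctly specified Poisson regression with an intercept, $p-1$ standard normal covariates, and a prior with polynomial tails. For both methods, the posterior probability of a bounded neighborhood of the true value is $\min\{1,n^{1-p/2}/\tau_n\}$, up to a factor $n^{o(1)}$. The usual choices of $\tau_n$ therefore give inconsistent posteriors for every $p\ge3$, although the unregularized methods satisfy a Bernstein–von Mises theorem. In a class of misspecified regression models with bounded data, the RETEL posterior escapes to infinity even under a normal prior.

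**Keywords:** Adjusted empirical likelihood; Bernstein–von Mises theorem; misspecification; negative weights; Poisson regression; posterior consistency.

## 1 Introduction

Empirical likelihood (EL) assesses a parameter value by how much the sample must be reweighted to satisfy a set of estimating equations (Owen, 1988; Qin and Lawless, 1994). Lazar (2003) combined it with a prior, and Schennach (2005) gave a Bayesian derivation of its exponentially tilted version (ETEL). Both use positive weights, so both vanish when the origin lies outside the convex hull of the estimating functions.

Pseudo-data offer a way around this constraint. The adjusted empirical likelihood (AEL) of Chen et al. (2008) appends one artificial point, and Yu and Bondell (2024) developed its Bayesian theory. Kim et al. (2023) introduced RETEL, which appends a whole normal distribution with weight $\tau_n$. They proved a Bernstein–von Mises theorem for $\tau_n=O(\log n)$ and asked whether RETEL also shares the robustness of ETEL under misspecification.

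Their theorem, like that of Chib et al. (2018) for ETEL, assumes a compact parameter space and a likelihood that is exponentially small away from the true value. It thus leaves open what happens in the distant regions that pseudo-data make accessible. Liang and Chen (2023) gave conditions for consistency of the maximum EL estimator without compactness, but did not treat pseudo-data. Emerson and Owen (2009) showed that the AEL statistic is bounded. With the usual tuning, the resulting floor for the likelihood ratio is smaller than every power of $n$, which is too low to threaten consistency under a proper prior. Closer in spirit to our work is the observation of Hansen et al. (1996) that the continuously updated moment criterion can be flat at extreme parameter values.

We show that pseudo-data can turn a consistent posterior into an inconsistent one. There are three main results: (i) a bound, with the best constant, on the RETEL and AEL ratios when the convex hull constraint fails; (ii) the threshold $n^{1-p/2}$ for $\tau_n$, sharp in the exponent, in Poisson regression with normal covariates and a prior with polynomial tails; (iii) a negative answer to the robustness question on an unbounded parameter space. For RETEL, all three concern the tuning that Kim et al. (2023) use in their regression simulation and income application.

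Section 2 defines the methods. Section 3 shows that they operate with signed weights and computes the cost of a negative weight. Sections 4 and 5 treat correctly specified and misspecified models, and Section 6 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $\mathcal D_n$ be an independent and identically distributed sample with estimating functions $g_i=g_i(\theta)\in\mathbb R^d$, where $\theta\in\mathbb R^p$. Suppressing $\theta$, write

$$h=\frac1n\sum_{i=1}^n g_i,\qquad S=\frac1n\sum_{i=1}^n(g_i-h)(g_i-h)^\top,\qquad \ell=\log n,\qquad t=\frac{\tau_n}{n}.$$

The EL ratio is the maximum of $\prod_i np_i$ over probability vectors with $\sum_i p_ig_i=0$. The ETEL ratio is the same product evaluated at the feasible vector of maximum entropy. Both are zero if no feasible vector exists. The AEL ratio is the EL ratio of the $n+1$ points $g_1,\dots,g_n,-\tau_nh$, for which Chen et al. (2008) suggest $\tau_n=\max(1,\ell/2)$.

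For RETEL we take the auxiliary distribution $N(h,\eta_nS)$. The multiplier $\lambda$ then minimizes

$$\sum_{i=1}^n\exp(\lambda^\top g_i)+\tau_n\exp\left(\lambda^\top h+\tfrac12\eta_n\lambda^\top S\lambda\right).\tag{1}$$

Kim et al. (2023) use $\tau_n=\ell$, with $\eta_n=n/(n-1)$ or $\eta_n=p^{1/2}n/(n-1)$. Set

$$v_i=\lambda^\top(g_i-h),\qquad Q=\exp\left(\frac{\eta_n}{2n}\sum_{i=1}^n v_i^2\right),\qquad D=\sum_{i=1}^ne^{v_i}+\tau_nQ.$$

RETEL gives probability $e^{v_i}/D$ to observation $i$ and $\tau_nQ/D$ to the auxiliary distribution. Since $\sum_iv_i=0$, its reduced and full likelihood ratios are

$$R_r=\left(\frac{n+\tau_n}{D}\right)^n,\qquad R_f=Q\left(\frac{n+\tau_n}{D}\right)^{n+1}.\tag{2}$$

Every statement about RETEL below applies to both versions.

**Condition 1.** $\eta_n\to\eta\in(0,\infty)$, $\tau_n=O(\log n)$, and $\tau_n^{-1}=O(n^{C_0})$ for some $C_0\ge0$.

This is the range of $\tau_n$ allowed by Kim et al. (2023). We write $R(\theta)$ for the ratio of the method under discussion, and $\pi(\theta\mid\mathcal D_n)\propto\pi(\theta)R(\theta)$ for its posterior under a proper prior $\pi$. Only values of $\theta$ with nonsingular $S$ are considered. In our models $\det S$ is real analytic in $\theta$ and, with probability approaching 1, not identically zero. The excluded set then has Lebesgue measure zero.

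## 3 The Cost of a Negative Weight

Each method produces implied weights $w_i$ on the observed data such that

$$\sum_{i=1}^nw_ig_i=0.\tag{3}$$

For EL and ETEL these are $w_i=np_i\ge0$. For AEL, with $u_i=(n+1)p_i$, they are $w_i=u_i-tu_{n+1}$. For RETEL, differentiating (1) and using $S\lambda=n^{-1}\sum_iv_ig_i$ gives

$$w_i=e^{v_i}+tQ(1+\eta_nv_i),\qquad\sum_{i=1}^nw_i=D.\tag{4}$$

Thus AEL and RETEL leave the convex hull by means of negative weights, as the Euclidean likelihood does (Owen, 2001).

Our first result bounds RETEL from below in terms of the continuously updated moment criterion.

**Proposition 1.** *Let $H=(h^\top S^{-1}h)^{1/2}$. Under Condition 1, there is a constant $C$, not depending on the data, such that RETEL satisfies $-\log R\le CnH(H+\ell^{1/2})$ for all large $n$.*

To describe the cost of a negative weight exactly, define

$$\rho_n=e\,\eta\,\frac{\tau_n}{n}\log\frac{n}{\tau_n}\quad\text{for RETEL},\qquad\rho_n=\frac{4\tau_n}{n}\quad\text{for AEL}.$$

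**Theorem 1.** *Assume Condition 1 and let $\epsilon_n\to0$. The following hold for RETEL and AEL, with $o(1)$ terms that do not depend on $g_1,\dots,g_n$.*

*(i) If some $w_i\le0$, then $R\le\{1+o(1)\}\rho_n$. In particular, this bound holds whenever the convex hull constraint fails.*

*(ii) Suppose that there are an index $j$ and real numbers $\omega_1,\dots,\omega_n$ with*

$$\sum_{i=1}^n\omega_ig_i=0,\qquad\sum_{i\ne j}|\omega_i-1|\le\epsilon_n,\qquad\sum_{i\ne j}|g_i|\le e^{-\ell^2}|g_j|.\tag{5}$$

*Then $R\ge\{1-o(1)\}\rho_n$.*

The scalar sample $g_1=1$, $g_2=\dots=g_n=e^{-n}$ satisfies the hypotheses of both parts, so the constants cannot be improved. Part (ii) does not restrict the sign of $\omega_j$. One dominant observation can therefore absorb a violation of the estimating equations, of either sign, at a cost that is only polynomial in $n$.

## 4 Posterior Consistency in Poisson Regression

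The exponential link creates dominant observations without any outliers in the data.

**Condition 2.** The dimension $p\ge2$ is fixed, and $X_i=(1,Z_i^\top)^\top$ with $Z_i\sim N(0,I_{p-1})$. Given $X_i$, the response $Y_i$ is Poisson with mean $m_i=\exp(X_i^\top\theta_0)$. The estimating function is $g_i(\theta)=X_i\{Y_i-\exp(X_i^\top\theta)\}$ for $\theta\in\mathbb R^p$.

**Condition 3.** The prior has a Lebesgue density that is continuous and positive at $\theta_0$.

To see the mechanism, take $p=2$ and let $Z_1>Z_2$ be the two largest covariates. Choose a very steep slope, and an intercept that keeps the fitted mean at $Z_2$ of roughly order $n$. The fitted mean is then enormous at $Z_1$ and negligible below $Z_2$. If all other observations have weight 1, the estimating equations are approximately

$$\omega_1e^{X_1^\top\theta}X_1+\omega_2e^{X_2^\top\theta}X_2=\sum_{i=1}^nY_iX_i.$$

The right side is a positive multiple of $X_2$ minus a positive multiple of $X_1$. We can adjust the intercept to make $\omega_2$ close to 1, while $\omega_1$ is negative and minute. In higher dimensions, a facet of a convex hull takes the place of $Z_2$.

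**Proposition 2.** *Under Condition 2, with probability approaching 1 there is a parallelepiped $B_n\subset\mathbb R^p$ with the following properties. Its volume is at least $n^{-o(1)}$, and $\sup_{\theta\in B_n}|\theta|\le n^{o(1)}$. Moreover, (5) holds at every $\theta\in B_n$ with $\epsilon_n=C/\ell$, for a constant $C$.*

The likelihood ratio on $B_n$ is far below its maximum. However, $B_n$ has much more volume than the peak around $\theta_0$, whose volume is of order $n^{-p/2}$.

Let $V=E(m_iX_iX_i^\top)$ and $\widehat\theta=\theta_0+V^{-1}h(\theta_0)$, the usual linearization of the maximum likelihood estimator. The Bernstein–von Mises property is

$$\sup_{\mathcal B}\left|\pi\{n^{1/2}(\theta-\widehat\theta)\in\mathcal B\mid\mathcal D_n\}-N(0,V^{-1})(\mathcal B)\right|\to0\quad\text{in probability},\tag{6}$$

where $\mathcal B$ ranges over Borel sets.

**Theorem 2.** *Assume Conditions 1–3.*

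*(i) The EL and ETEL posteriors satisfy (6).*

*(ii) The RETEL and AEL posteriors satisfy (6) if $n^{p/2}\rho_n\,\pi(|\theta|>\ell^{6/5})\to0$. This holds for every prior when $\tau_n\log n=o(n^{1-p/2})$. It holds for every $\tau_n$ when $\int e^{a|\theta|}\pi(\theta)d\theta<\infty$ for some $a>0$.*

*(iii) Suppose that $\pi(\theta)\ge c(1+|\theta|)^{-\kappa}$ for some $c,\kappa>0$. For every bounded neighborhood $\mathcal N$ of $\theta_0$, the RETEL and AEL posteriors satisfy*

$$\pi(\mathcal N\mid\mathcal D_n)=n^{o_P(1)}\min\left\{1,\frac{n^{1-p/2}}{\tau_n}\right\}.$$

*In particular, if $\tau_n\ge n^{1-p/2+\epsilon}$ for some $\epsilon>0$, the posterior probability of every bounded set tends to zero in probability.*

Parts (ii) and (iii) identify the same exponent. Under polynomial prior tails and with at least two covariates, the pseudo-data must fade at a polynomial rate. Even the weight of a single observation is too much.

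**Corollary 1.** *Assume Conditions 1 and 2 with $\tau_n\ge1$, and give the coefficients independent Student $t$ priors with at least two degrees of freedom. The RETEL and AEL posteriors satisfy (6) if $p=2$ and are inconsistent if $p\ge3$. The EL and ETEL posteriors satisfy (6) for every $p$.*

Indeed, for $p=2$ the quantity in part (ii) is $O(\ell^{2-12/5})$. The corollary covers the default prior of Chib et al. (2018), which has 2.5 degrees of freedom.

## 5 Misspecified Moment Conditions

Under regularity conditions that include compactness, ETEL remains well behaved when the moment conditions are false (Schennach, 2007; Chib et al., 2018). In this setting RETEL can fail with bounded data and a light-tailed prior.

**Condition 4.** For a fixed $p\ge2$, $Z_i$ has a density on $[0,1]^{p-1}$ that is bounded above and away from zero, and $X_i=(1,Z_i^\top)^\top$. The response $Y_i$ is bounded and nonnegative. The estimating function is $g_i(\theta)=W_i\{Y_i-\exp(X_i^\top\theta)\}$, where $W_i$ is a fixed vector of distinct monomials in $Z_i$ that includes the entries of $X_i$. We have $E\{g_i(\theta)\}\ne0$ for all $\theta\in\mathbb R^p$. For some $\theta_1$, the origin is interior to the convex hull of the support of $g_i(\theta_1)$.

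For example, let $Z$ be uniform on $[0,1]$ and $W=(1,Z,Z^2)^\top$. Given $Z$, let $Y$ be binomial with two trials and success probability $1/2+Z(1-Z)$. The function $E(Y\mid Z)-\exp(X^\top\theta)$ is strictly concave in $Z$. It changes sign at most twice, so it cannot be orthogonal to all quadratics. The last requirement holds with $\theta_1=0$.

**Theorem 3.** *Assume Conditions 1 and 4, and suppose that $\pi(\theta)\ge c\exp(-|\theta|^\kappa)$ for some $c,\kappa>0$.*

*(i) For every $M<\infty$ there is $c_M>0$ such that, with probability approaching 1, the RETEL posterior satisfies $\pi(|\theta|\le M\mid\mathcal D_n)\le e^{-c_Mn}$.*

*(ii) For some $M<\infty$, with probability approaching 1, the EL and ETEL posteriors satisfy $\pi(|\theta|>M\mid\mathcal D_n)\le e^{-n}$.*

The prior condition includes every nondegenerate normal distribution, and the misspecification may be arbitrarily slight. In these models, restricting the parameter to a large compact set is harmless for ETEL. For RETEL it discards almost all of the posterior.

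## 6 Discussion

The ordinary and regularized likelihoods have the same local limit. They can still give asymptotically singular posteriors, because a polynomially small likelihood over a large region can outweigh the central peak. Our results do not contradict the theorem of Kim et al. (2023). They show that its global assumptions cannot be removed, even in a model where EL and ETEL do not need them.

For the Poisson model, Theorem 2 supplies two remedies: a prior with an exponential moment, or a strength $\tau_n=o(n^{1-p/2}/\log n)$. Theorem 3 shows that neither a normal prior nor a polynomially small $\tau_n$ protects RETEL under misspecification.

We have not analyzed other RETEL tunings, such as a fixed auxiliary covariance, which gives up invariance under linear transformations of the estimating function. The threshold in Theorem 2 is proved for normal covariates and may differ for other designs. The results are also asymptotic. The factors $n^{o(1)}$ may be large, and we make no claim about the sample size at which the escape becomes visible.

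## Supplementary Material: Proofs

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $n$ is sufficiently large. Let $f(v)=e^v-1-v\ge0$. Checking the limits $v\to0$ and $v\to\pm\infty$ gives

$$|v|+|e^v-1|\le C\{f(v)^{1/2}+f(v)\}.\tag{7}$$

For RETEL, put $s^2=n^{-1}\sum_iv_i^2=\lambda^\top S\lambda$ and

$$F=D-n-\tau_n=\sum_{i=1}^nf(v_i)+\tau_n(Q-1)\ge0.$$

Since $1\le Q\le D/\tau_n$, both ratios in (2) satisfy

$$\left(1+\frac{F}{n+\tau_n}\right)^{-n-1}\le R\le\left(1+\frac1t\right)\left(1+\frac{F}{n+\tau_n}\right)^{-n}.\tag{8}$$

### S.1 Proposition 1

The minimum of (1) equals $e^{\lambda^\top h}D$ and is at most the value $n+\tau_n$ at zero. Since $|\lambda^\top h|\le Hs$, we have $\tau_nQ\le D\le(n+\tau_n)e^{Hs}$. Taking logarithms gives $\eta_ns^2/2\le\log(1+1/t)+Hs$. Condition 1 then yields

$$s\le C(H+\ell^{1/2}),\qquad\log\left(1+\frac{F}{n+\tau_n}\right)\le Hs.\tag{9}$$

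Combine (9) with the lower bound in (8). $\blacksquare$

### S.2 Theorem 1

**Lemma 1.** *Assume Condition 1 and $R\ge e^{-\ell^2}$. For each of the methods,*

$$\sum_{i=1}^n(w_i-1)^2\le\ell^5,\qquad\min_iw_i\ge-\ell^4/n.\tag{10}$$

*For RETEL, in addition, $Q=1+o(1)$ and $R=\{1+o(1)\}e^{-F}$.*

*Proof.* For RETEL, (8) gives $F\le3\ell^2$. By (7), $\sum_iv_i^2+\sum_i(e^{v_i}-1)^2\le C\ell^4$. The claims about $Q$ and $R$ follow from their definitions. By (4), $|w_i-e^{v_i}|\le C\ell^3/n$, which proves (10).

For the other methods, let $u_i$ be $p_i$ times the number of support points. The $u_i$ average to 1, so $-\log R=\sum_if(\log u_i)$. By (7), $\sum_i(u_i-1)^2\le C\ell^4$. For EL and ETEL, $w_i=u_i$. For AEL, $|w_i-u_i|=tu_{n+1}\le C\ell^3/n$. $\blacksquare$

*Part (i).* If all implied weights are positive, (3) and the nonsingularity of $S$ place the origin in the interior of the convex hull. It therefore suffices to treat the case $w_j\le0$.

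For RETEL we may assume $R\ge e^{-\ell^2}$, since $e^{-\ell^2}=o(\rho_n)$. Put $x=-v_j$. Equation (4) gives $e^{-x}\le tQ\eta_nx$. If $x\le\log(1/t)$, this implies $e^{-x}\le\{1+o(1)\}\eta t\log(1/t)$. Otherwise $e^{-x}<t$, and the same bound holds. Since $F\ge f(-x)\ge x-1$, Lemma 1 proves the claim.

For AEL, $R=\prod_{i=1}^{n+1}u_ie^{1-u_i}$, and each factor is at most 1. Since $u_j\le tu_{n+1}$,

$$R\le t\,u_{n+1}^2e^{2-u_{n+1}}\le4t.$$

*Part (ii).* From (5), $|\omega_j|\le2e^{-\ell^2}$.

For AEL, put $y_i=\omega_i+2t$ for $i\le n$, and $y_{n+1}=2$. These numbers are positive and balance the augmented sample. If $\bar y$ is their average, then

$$R\ge\prod_{i=1}^{n+1}\frac{y_i}{\bar y}\ge\prod_{i=1}^{n+1}y_ie^{1-y_i}.$$

The factors at $j$ and $n+1$ have product $\{4+o(1)\}t$. The others have product $1-o(1)$, because the sum of $(y_i-1)^2$ over their indices is at most $2\epsilon_n^2+8nt^2$.

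For RETEL we proceed in three steps.

*Step 1: crude bounds.* Let $\Omega=\sum_i\omega_i=n-1+o(1)$. Then

$$-\Omega h=\sum_{i=1}^n(\omega_i-1)(g_i-h).\tag{11}$$

The Cauchy–Schwarz inequality gives $|a^\top h|\le Cn^{-1/2}(a^\top Sa)^{1/2}$ for all $a$, so $H\le Cn^{-1/2}$. By (9), each of $F$, $\tau_nQ$ and $\max_i|v_i|$ is at most $C(n\ell)^{1/2}$. Hence $D/\Omega=1+O\{(\ell/n)^{1/2}\}$ and $\max_i|w_i|\le2n$.

*Step 2: the dominant observation.* Equations (3) and (5) now give $|w_j|\le2ne^{-\ell^2}=o(t)$. By (4), $x=-v_j$ is positive and

$$e^{-x}=tQ(\eta_nx-1)+o(t).\tag{12}$$

Since $Q\ge1$, this forces $x\le\log(1/t)\le C\ell$. Step 1 then bounds the right side of (12) by $C\ell^{3/2}n^{-1/2}$, so $x\to\infty$. It follows that

$$e^{-x}\ge\{1-o(1)\}\,\eta t\log(1/t).\tag{13}$$

To see this, use (12) when $x\ge\log(1/t)-2\log\log(1/t)$. For smaller $x$ we have $e^{-x}\ge t\log^2(1/t)$ directly.

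*Step 3: the other observations.* Define

$$G=\sum_{i\ne j}v_i(e^{v_i}-1)+\tau_nQ\eta_ns^2,$$

a sum of nonnegative terms. By (3), (4) and (11),

$$G+x(1-e^{-x})=\sum_{i=1}^nw_iv_i=-D\lambda^\top h=\frac D\Omega\Big\{x(1-\omega_j)+\sum_{i\ne j}(\omega_i-1)v_i\Big\}.$$

The terms in $x$ cancel up to $o(1)$. Since $|v|\le1+2v(e^v-1)$ for all $v$, we obtain $G\le o(1)+2\epsilon_n(1+2G)$. Thus $G=o(1)$.

The inequalities $f(v)\le v(e^v-1)$ and $Q-1\le Q\log Q$ give $F\le G+f(-x)=x-1+o(1)$. By (8) and (13), $R\ge\{1-o(1)\}e^{1-x}\ge\{1-o(1)\}\rho_n$. $\blacksquare$

### S.3 Proposition 2

Write $k=p-1$ and

$$r=(2\ell)^{1/2},\qquad\delta=\ell^{-1/4},\qquad\gamma=\exp(-\ell^{2/3}),\qquad z_0=E(YZ)/E(Y).$$

Note that $1/\gamma$ is $n^{o(1)}$ but exceeds every power of $\ell$. Call $Z_i$ an *outer point* if $|Z_i|\ge r-2$. It is classical that the convex hull of a normal sample is close to the ball of radius $r$ (Geffroy, 1961). We prove the quantitative form that we need.

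**Lemma 2.** *Under Condition 2, the following hold with probability approaching 1.*

*(a) $\max_i|Z_i|\le r+\delta$ and $\max_iY_i\le n^{1/2}$.*

*(b) For every unit $u\in\mathbb R^k$, at least $\ell^6$ indices satisfy $u^\top Z_i\ge r-\delta$.*

*(c) Each outer point is at distance at least $\gamma$ from every affine subspace spanned by at most $k$ points chosen from $z_0$ and the other outer points.*

*(d) For every unit $u\in\mathbb R^p$, at least $cn$ indices satisfy $|X_i^\top u|\ge c$ and $m_i\ge c$.*

*Proof.* Part (a) follows from $n\,\mathrm{pr}(|Z|>r+\delta)\le Cr^ke^{-r\delta}\to0$ and $E(Y^3)<\infty$.

For (b), take a $1/\ell$-net of the unit sphere with at most $(3\ell)^k$ elements. For each net point $u$, the number of indices with $u^\top Z_i\ge r-\delta/2$ is binomial with mean at least $cr^{-1}e^{r\delta/2}$. This mean exceeds every power of $\ell$, so Chebyshev's inequality and a union bound handle the net. By (a), passing to the nearest net point changes $u^\top Z_i$ by at most $2r/\ell<\delta/2$.

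For (c), the normal density is at most $e^{2r}/n$ on the shell $r-2\le|z|\le2r$. The shell thus has probability at most $Cr^ke^{2r}/n$. Its part within $\gamma$ of a given proper affine subspace has probability at most $C\gamma r^ke^{2r}/n$. The expected number of violating tuples in the shell is therefore at most $C\gamma(r^ke^{2r})^{k+1}\to0$.

For (d), $\mathrm{pr}(X^\top u=0)=0$ for each unit $u$. By compactness of the sphere, the event in (d) has probability at least $2c$ for all $u$, if $c$ is small. These events form a Vapnik–Chervonenkis class, so the uniform law of large numbers applies. $\blacksquare$

We work on the event of Lemma 2.

*Step 1: a facet.* Let $j$ maximize $|Z_j|$, and let $\mathcal C$ be the convex hull of the other covariates. By (b), $\mathcal C$ contains the ball of radius $r-1$ about the origin, so $z_0$ is interior to it. Almost surely $Z_j\notin\mathcal C$ and all facets of $\mathcal C$ are simplices.

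The segment from $z_0$ to $Z_j$ leaves $\mathcal C$ through a facet. Let $I$ index its $k$ vertices and put $J=I\cup\{j\}$. Write its hyperplane as $u^\top z=b$, with $u$ the outward unit normal. Then $b\ge r-1$, so the points indexed by $J$ are outer points. Moreover,

$$0<u^\top Z_j-b\le2r,\qquad u^\top Z_l-b\le-\gamma\quad(l\notin J).\tag{14}$$

The last bound follows from (c) if $Z_l$ is an outer point, and from $|Z_l|<r-2$ otherwise.

*Step 2: coordinates.* Put $x_0=(1,z_0^\top)^\top$. Any $p$ of the vectors $x_0$ and $X_i$, $i\in J$, have absolute determinant between $\gamma^k$ and $(2r)^p$. For the lower bound, list $z_0$ first if it is present. The absolute determinant is the product of the distances from each subsequent point to the affine hull of its predecessors, so (c) applies.

Thus every $x\in\mathbb R^p$ has a unique expansion $x=\sum_{i\in J}\xi_i(x)X_i$, and Cramer's rule gives $|\xi_i(x)|\le\gamma^{-p}|x|$.

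Since the open segment from $z_0$ to $Z_j$ meets the facet, $\xi_i(x_0)\ge0$ for $i\in I$. Cramer's rule improves this to $\xi_i(x_0)\ge\gamma^p$. Let $\alpha_i=\xi_i(\sum_lY_lX_l)$. Because $\sum_lY_lX_l=nE(Y)x_0+O_P(n^{1/2})$, with probability approaching 1,

$$n^{3/4}\le\alpha_i\le n^{5/4}\qquad(i\in I).$$

Applying the linear map $(x_1,z)\mapsto u^\top z-bx_1$ to the expansion of $X_l$, and using (14), gives $\xi_j(X_l)\le-\gamma/(2r)$ for $l\notin J$.

*Step 3: the set $B_n$.* With $A=\gamma^{-p-2}$, define

$$B_n=\left\{\theta:\ |X_i^\top\theta-\log\alpha_i|\le1/\ell\ \ (i\in I),\quad A\le X_j^\top\theta\le A+1\right\}.$$

Its volume is at least $(2/\ell)^k(2r)^{-p}$. On $B_n$ we have $|\theta|\le2pA\gamma^{-p}=n^{o(1)}$. For $\theta\in B_n$ and $l\notin J$,

$$X_l^\top\theta=\sum_{i\in J}\xi_i(X_l)X_i^\top\theta\le4kr\ell\gamma^{-p}-\frac{\gamma^{-p-1}}{2r}\le-\ell.$$

Hence $y=\sum_{l\notin J}e^{X_l^\top\theta}X_l$ has norm at most $2r$. Set

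$$\omega_l=1\quad(l\notin J),\qquad\omega_i=\frac{\alpha_i-Y_i-\xi_i(y)}{e^{X_i^\top\theta}-Y_i}\quad(i\in J).$$

The numerators are the coordinates of $\sum_{l\notin J}g_l$, so $\sum_i\omega_ig_i=0$. For $i\in I$, both $Y_i$ and $|\xi_i(y)|$ are at most $n^{-1/4}\alpha_i$. Therefore $|\omega_i-1|\le C/\ell$. Finally, $\sum_{i\ne j}|g_i|\le n^2$, whereas $|g_j|\ge e^A-n^{1/2}$ and $A/\ell^2\to\infty$. This proves (5). $\blacksquare$

### S.4 Theorem 2

Let $\mathcal N_n=\{\theta:|\theta-\theta_0|\le n^{-1/2}\ell^3\}$. Lemma 3 controls the likelihood outside this ball, and Lemma 4 describes it inside.

**Lemma 3.** *Under Condition 2, with probability approaching 1 the following holds for all $\theta$ and $w$ satisfying (3) and (10). If either $\min_iw_i\ge0$ or $|\theta|\le\ell^{6/5}$, then $\theta\in\mathcal N_n$.*

*Proof.* Put $\Delta=\theta-\theta_0$, $b_i=X_i^\top\Delta$ and $T_i=m_ib_i(e^{b_i}-1)\ge0$. With probability approaching 1,

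$$\Big|\sum_iX_i(Y_i-m_i)\Big|\le n^{1/2}\ell,\qquad\sum_i|X_i|^2(Y_i-m_i)^2\le Cn.$$

Multiply (3) by $\Delta^\top$ and write $w_i=1+(w_i-1)$. The Cauchy–Schwarz inequality gives

$$\sum_{i=1}^nw_iT_i=\sum_{i=1}^nw_ib_i(Y_i-m_i)\le C|\Delta|n^{1/2}\ell^{5/2}.\tag{15}$$

Let $\mathcal G=\{i:w_i\ge1/2\}$. By (10), its complement has at most $4\ell^5$ elements. Since $b(e^b-1)\ge\min(b^2,|b|)/2$, Lemma 2(d) yields

$$T:=\sum_{i\in\mathcal G}T_i\ge cn\min(|\Delta|^2,|\Delta|).\tag{16}$$

If all weights are nonnegative, then $\sum_iw_iT_i\ge T/2$.

Suppose instead that $|\theta|\le\ell^{6/5}$. We claim that $\max_lT_l\le n^{o(1)}T$. By Lemma 2(a), every $m_l$ lies between $e^{-Cr}$ and $e^{Cr}$, and $e^{Cr}=n^{o(1)}$. If $b_l<\ell/2$, then $T_l\le n^{1/2+o(1)}|\Delta|^2\le T$ by (16). If $b_l\ge\ell/2$, apply Lemma 2(a) and (b) in the direction of the slope component of $\Delta$. This gives $i\in\mathcal G$ with $b_i\ge b_l-2\delta|\Delta|=b_l-o(\ell)$, so $T_l\le n^{o(1)}T_i$. The claim follows.

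The negative weights therefore contribute at most $4\ell^9n^{-1+o(1)}T$ in absolute value, and $\sum_iw_iT_i\ge T/4$. In both cases, (15) and (16) give $\min(|\Delta|,1)\le Cn^{-1/2}\ell^{5/2}$. $\blacksquare$

The next lemma is a local expansion of the standard kind (see Newey and Smith, 2004).

**Lemma 4.** *Under Conditions 1 and 2, for each of the methods,*

$$\sup_{\theta\in\mathcal N_n}\left|\log R(\theta)+\frac n2(\theta-\widehat\theta)^\top V(\theta-\widehat\theta)\right|=o_P(1).$$

*Proof.* The envelopes of $g_i$ and its first two derivatives over $|\theta-\theta_0|\le1$ have all moments. At $\theta_0$, the covariance of $g_i$ is $V$ and its expected Jacobian is $-V$. Hence, uniformly on $\mathcal N_n$,

$$\max_i|g_i|=O_P(n^{1/10}),\qquad S=V+O_P(n^{-1/2}\ell^3),\qquad h=V(\widehat\theta-\theta)+O_P(\ell^6/n).$$

For RETEL, regard $D$ as a function of $\lambda$ and put $K(\lambda)=\log\{D/(n+\tau_n)\}$. ETEL is the reduced version with $\tau_n=0$. The function $K$ is convex, and both it and its gradient vanish at zero. On the ball $|\lambda|\le n^{-1/2}\ell^4$ we have $\max_i|v_i|=o_P(n^{-1/3})$, so the Hessian of $K$ is $V+O_P(n^{-1/3})$ uniformly.

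The multiplier minimizes $\lambda^\top h+K(\lambda)$. With probability approaching 1, this function is positive on the boundary of the ball, so the minimizer is inside. It equals $-\{V+O_P(n^{-1/3})\}^{-1}h$, and

$$-\log R_r=nK(\lambda)=\frac n2h^\top V^{-1}h+O_P(n^{-1/3}\ell^6).$$

Also, $\log(R_f/R_r)=\log Q-K(\lambda)=o_P(1)$.

For EL and AEL, $-\log R$ is the maximum of the concave function $\sum_i\log(1+\lambda^\top g_i)$, where the sum includes the artificial point for AEL. Its gradient at zero is $nh$ or $(n-\tau_n)h$. Its Hessian on the same ball is $-n\{V+O_P(n^{-1/3})\}$. The same argument gives the same expansion. Substituting the expression for $h$ completes the proof. $\blacksquare$

We now prove the theorem. By Lemma 4 and Condition 3, the posterior conditioned on $\mathcal N_n$ satisfies (6), and

$$\int_{\mathcal N_n}R(\theta)\pi(\theta)d\theta=\{c_0+o_P(1)\}n^{-p/2}\tag{17}$$

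for a constant $c_0>0$.

Suppose that $\theta\notin\mathcal N_n$ and $R(\theta)\ge e^{-\ell^2}$. By Lemmas 1 and 3, some implied weight is negative and $|\theta|>\ell^{6/5}$. This is impossible for EL and ETEL. Their integral outside $\mathcal N_n$ is thus at most $e^{-\ell^2}$, which proves (i).

For RETEL and AEL, Theorem 1(i) gives

$$R(\theta)\le e^{-\ell^2}+2\rho_n1\{|\theta|>\ell^{6/5}\}\qquad(\theta\notin\mathcal N_n).\tag{18}$$

Integrating (18) and comparing with (17) proves (ii).

Under the hypothesis of (iii), Proposition 2 gives $\pi(B_n)\ge n^{-o(1)}$. By Theorem 1(ii), $R\ge\rho_n/2$ almost everywhere on $B_n$. Together with (17), (18) and $\rho_n=tn^{o(1)}$, this shows that

$$\int_{\mathbb R^p}R(\theta)\pi(\theta)d\theta=n^{o_P(1)}\max\{n^{-p/2},t\}.$$

By (17) and (18), the integral over $\mathcal N$ is $\{c_0+o_P(1)\}n^{-p/2}$. Taking the ratio proves (iii). $\blacksquare$

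### S.5 Theorem 3

All bounds in this subsection hold with probability approaching 1.

*Part (i).* We first bound the likelihood on $|\theta|\le M$. There the $g_i$ are uniformly bounded, and the uniform law of large numbers gives $|h|\ge c$. By (3), $n^{-1}\sum_i|w_i-1|\ge c$. Put $\phi=F/n$, so that $tQ\le\phi+t$. Equations (4) and (7) give

$$\frac1n\sum_{i=1}^n|w_i-1|\le C(\phi^{1/2}+\phi)+(\phi+t)\{1+C(\phi^{1/2}+\phi)\}.$$

Hence $\phi$ is bounded away from zero. By (8), $R\le e^{-cn}$ on $|\theta|\le M$.

Next, let $U_i$ be the first coordinate of $Z_i$. Consider the unit ball centered at the parameter whose coefficient of $U_i$ is $\ell^3$ and whose other coefficients are zero. On this ball, $X_i^\top\theta=\ell^3U_i+O(1)$. Put $\epsilon=\ell^{-2}$.

The smallest eigenvalue of $E(W_iW_i^\top1\{U_i\ge1-\epsilon\})$ is at least $\epsilon^C$. To see this, map the slab affinely onto the unit cube. This changes the norm of the coefficient vector of a polynomial of bounded degree by at most a power of $\epsilon$, and all norms on such polynomials are equivalent. The empirical matrix differs from its expectation by $O_P(n^{-1/2})$, so it satisfies a bound of the same form.

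For a unit vector $a$, let $\sigma^2=n^{-1}\sum_i(a^\top g_i)^2$. The observations in the slab give $\sigma\ge\ell^{-C}e^{\ell^3-\ell}$. Those with $U_i<1-2\epsilon$ satisfy

$$|a^\top g_i|\le Ce^{\ell^3-2\ell}\le\sigma\ell^C/n.$$

The observations with $U_i\ge1-2\epsilon$ form a fraction at most $C\epsilon$ of the sample. Applying the Cauchy–Schwarz inequality to them yields $|a^\top h|\le C\sigma/\ell$.

Since $a^\top Sa=\sigma^2-(a^\top h)^2$, we conclude that $H\le C/\ell$ throughout the ball. Proposition 1 gives $R\ge\exp(-Cn\ell^{-1/2})$ there. The ball has prior probability $e^{-o(n)}$, so $\int R\,d\pi\ge e^{-o(n)}$. Comparison with the bound on $|\theta|\le M$ proves (i).

*Part (ii).* By the assumption on $\theta_1$ and compactness of the sphere, $\mathrm{pr}\{a^\top g_i(\theta_1)\ge2c\}\ge2c$ for all unit $a$. The uniform law of large numbers for half-spaces and continuity then give a fixed ball about $\theta_1$ on which every unit $a$ has at least $cn$ indices with $a^\top g_i(\theta)\ge c$. On this ball the ETEL multiplier exists and satisfies

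$$ce^{c|\lambda|}\le\frac1n\sum_{i=1}^ne^{\lambda^\top g_i}\le1.$$

It is therefore bounded, and the ETEL ratio is at least $e^{-Cn}$. The EL ratio is at least as large. For both methods, $\int R\,d\pi\ge e^{-C_1n}$ for some $C_1$.

It remains to show that $R(\theta)\ge e^{-(C_1+1)n}$ implies $|\theta|\le M$ for a fixed $M$. For such $\theta$, the weights are positive and sum to $n$, so $\sum_i\max(\log w_i,0)\le n$. For any $\zeta\in(0,1)$, at most $(C_1+2)n/\log(1/\zeta)$ of them are then smaller than $\zeta$.

Since $W_i$ contains $X_i$, equation (3) says that $\theta$ maximizes the concave function

$$\vartheta\mapsto\sum_{i=1}^nw_i\{Y_iX_i^\top\vartheta-\exp(X_i^\top\vartheta)\},$$

whose value at zero is $-n$. For bounded $y\ge0$ we have $yb-e^b\le C-y|b|$ for all real $b$. Consequently,

$$\sum_{i=1}^nw_iY_i|X_i^\top\theta|\le Cn.$$

The assumption on $\theta_1$ implies $\mathrm{pr}(Y>0)>0$. As in Lemma 2(d), every unit $u$ has at least $cn$ indices with $Y_i\ge c$ and $|X_i^\top u|\ge c$. For a small fixed $\zeta$, at least half of these indices have $w_i\ge\zeta$. Taking $u=\theta/|\theta|$ gives $|\theta|\le2C/(c^3\zeta)$, as required. $\blacksquare$
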